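# On the Price of Perfect Recall in Mamba: A Quadratic Law for One Layer and Two Ways Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent layer must keep the key–value facts of its context in a state of fixed size. Koren et al. showed that a simplified Mamba layer recalls $n$ facts from a vocabulary of size $V$ using about $n\log V$ state entries on typical contexts, and $O(n^2\log^2V)$ entries on all contexts. Their lower bound is linear in $n$, and their circuit analysis omits gating, discretization and nonlinearities. We determine the cost of perfect recall for the full layer: with polynomially bounded weights it is $\min\{V,n^2\}$, up to logarithmic factors. The lower bound allows arbitrary gates and an exact real-valued state. It also covers the recurrences of Mamba-2, gated linear attention, mLSTM, RWKV-7 and square-head DeltaNet. For large vocabularies, we show that the best failure probability with a smaller state $S$ is $\exp(-\tilde\Theta(S/n))$. We then give two ways around the quadratic law. One DeltaNet layer with long keys recalls perfectly with state $\tilde O(n^{3/2})$, a polynomial separation from every diagonal recurrence with polynomially bounded logits. Three layers of width $\tilde O(\sqrt n)$ reach the optimal state $\tilde O(n)$.

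## 1 Introduction

Mamba [2] and related architectures replace the growing cache of a Transformer by a state of fixed size. The standard test of what this costs is associative recall (AR), in which a model reads key–value facts and must return the value of a queried key [8]. Koren, Ben-Kish, Giryes, Wolf and Zimerman [1] identified a hashing circuit for this task in a simplified Mamba layer. The circuit needs a state linear in the number of facts to answer most queries. Their guarantee for *every* query uses a quadratic state.

Is the quadratic cost a feature of that circuit, or of the architecture? Counting cannot decide, because $n$ facts fit in $O(n\log V)$ bits. Rank arguments for additive memories do not apply either, because in the full model every fact multiplies the existing state by its own gates. The role of these gates, and the extension to xLSTM, RWKV and DeltaNet, are left open in [1].

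In this paper, we show that the cost belongs to the architecture. The proof plants a fact in a random context while keeping the conditional mean of every state transition unchanged. The expected logits are then the same for two different planted values, so the model cannot be right about both.

**Our main contributions** are as follows. (1) We prove a scaling law for perfect recall in a full nonlinear Mamba layer, tight up to logarithms. (2) We prove a converse to the exponential error law of [1] that holds for arbitrary gates. (3) We separate the delta rule from diagonal gating on plain recall by a polynomial factor. (4) We show that three narrow layers remove the gap between typical and worst-case recall.

**Paper roadmap.** Sec. 3 gives recall circuits and Sec. 4 gives the scaling laws. Complete proofs are in the appendices. Write $n$ for the number of facts ($N_f$ in [1]), and let tildes hide powers of $\log V$. With polynomially bounded logits, the state size needed for perfect recall is:

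1. $\tilde\Theta(\min\{V,n^2\})$ for one Mamba layer (Thm. 3.1, Thm. 4.1 and Cor. 4.2).
2. $\tilde O(n^{3/2})$ for one DeltaNet layer with long keys (Thm. 3.2).
3. $\tilde O(n^{4/3})$ for one linear recurrence with unrestricted transitions (Thm. 3.2).
4. $\tilde O(n)$ for three layers of width $\tilde O(\sqrt n)$ (Thm. 4.5).

## 2 Background & Related Work

**Associative Recall.** Counting and communication arguments give lower bounds on recurrent memory that are linear in $n$ [1, 9, 10]. Huang et al. [11] and Koren et al. [1] give constructions for Mamba. Barnfield et al. [12] find the sharp capacity of a linear memory with Gaussian embeddings. Guo et al. [13] require recall for every assignment of values to one fixed set of $n$ keys, and prove a linear lower bound on the state. Here the set of keys also varies, which is the source of the quadratic cost.

Hu et al. [14] bound the load of a delta-rule head by its key dimension, for unit keys and values at a fixed margin. The separations between delta-rule and diagonal recurrences that we know of concern other tasks, such as state tracking [15].

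**The task.** The vocabulary has $V/2$ keys and $V/2$ values. We assume $2\le n\le V/4$ and put $\ell=\lceil\log_2V\rceil$. An input is
$$k_1,v_1,\dots,k_n,v_n,q,$$
where the keys $k_i$ are distinct and $q$ is one of them.

The model *recalls* if the logit of the correct value exceeds that of every other value by at least $1$. This holds whenever the softmax gives the correct value probability at least $3/4$. The model is *perfect* if it recalls on every input. Its *failure probability* $\delta$ refers to a uniformly random input with distinct values.

Our circuits allow repeated values, while Thms. 4.1 and 4.4 use only distinct ones. Query tokens do not change the state of our circuits, so they also answer any sequence of queries.

**Mamba and linear recurrences.** As in [1, Eqs. 1–3], a Mamba block forms $\hat x=\mathrm{SiLU}(\mathrm{Conv1D}(\mathrm{Linear}(x)))$ and a gate $\hat z=\mathrm{SiLU}(\mathrm{Linear}(x))$. It computes $B_t$, $C_t$ and $\Delta_t>0$ from $\hat x_t$. Each channel $d$ then runs
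$$h^d_t=e^{\Delta_t^dA}\odot h^d_{t-1}+\Delta^d_t\hat x^d_tB_t,\qquad \hat y^d_t=(h^d_t\cdot C_t)\,\hat z^d_t,$$
with $A\le0$. The logits are linear in $\hat y_t$ and the residual input. The state has $S=\mathrm{expand}\cdot ND$ entries, where $D$ is the embedding size and $N$ the state size per channel. Following [1], we omit output normalization in all architectures.

Our lower bounds hold for a larger class. A **one-layer linear recurrence** with window $\omega\ge2$ has a fixed initial state $h_0\in\mathbb R^S$ and computes
$$h_t=T_t(h_{t-1}),\qquad \text{logits}=U(h_{2n+1}).$$
The affine maps $T_t$ and $U$ are *arbitrary* functions of the position and the last $\omega$ tokens. Two parameters matter.

- The **logit range** is a number $b\ge1$ such that all value logits lie in $[-e^b,e^b]$ on every sequence of $2n+1$ tokens.
- The **transition dimension** $R$ is the least dimension of a vector space of affine maps that contains every $T_t$ and is closed under composition.

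Diagonal recurrences, real or complex, have $R\le2S$. These include Mamba, Mamba-2 [3], gated linear attention [4] and mLSTM [5].

Next, suppose each head stores a $P\times N$ matrix and updates it by $h\mapsto hM+M'$. Then $R\le S(1+N/P)$. This covers RWKV-7 [6] and DeltaNet [7], whose update is
$$h_t=h_{t-1}+\beta_t(u_t-h_{t-1}\kappa_t)\kappa_t^\top,\qquad \|\kappa_t\|=1,\quad 0\le\beta_t\le1. \tag{1}$$
With square heads, again $R\le2S$.

**Hashing and sketching.** The closest lower bound is due to Garg, Kleinberg and Peng [16], building on Alon [17]. They show that linear readout of all sparse combinations of *additively* stored features needs dimension quadratic in the sparsity. Our theorem allows the stored items to interact through products of transitions.

We use maximum-volume subsets [18] and the classical method of comparing two mixtures with matched moments [19]. Our circuits borrow from hashing the idea of passing overflow to a second table [20, 21].

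## 3 Recall Circuits

### 3.1 A Mamba Circuit

The first result adapts the hashing circuit of [1] to the nonlinear block. We include it as the benchmark for our lower bounds.

**Theorem 3.1 (Hashing circuit in a full Mamba layer).** *For every $d\ge1$, a single-layer Mamba with $S=O(d\ell)$ attains $\delta\le2\ell e^{-d/(8n)}$. A single-layer Mamba with $S=O(\min\{V\ell,\,n^2\ell^2\})$ is perfect. Both have bounded weights and convolution width $2$.*

(See proof in App. A.2.)

### 3.2 A Delta-Rule Circuit

In the hashing circuit, $n$ small overlaps between keys can all have the same sign. The delta rule can avoid this, because what it writes depends on what it has just read.

**Theorem 3.2 (Subquadratic recall circuit).** *One multi-head DeltaNet layer with window $2$ achieves perfect recall with*
$$S=O(n^{3/2}\ell^7),\qquad b=O(\log V).$$
*A one-layer linear recurrence with unrestricted transitions does so with $S=O(n^{4/3}\ell^6)$ and $b=O(\log V)$.*

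**Proof sketch.** (See App. A.3 for the full proof.) Hash each key into $w$ tables. In each table, the key is written to its bucket if that bucket is still lightly used, and to a shared store otherwise.

A bucket receives only polylogarithmic weight, so short fingerprints distinguish its occupants. On *every* context, the shared store receives weight $\tilde O(n/w)$ on average over the tables. It therefore needs dimension $\tilde O(n^2/w^2)$.

A general recurrence pays $\tilde O(wn+n^2/w^2)$. DeltaNet keeps a copy of the shared store in each head and pays $\tilde O(wn+n^2/w)$. Optimizing $w$ gives both bounds. ∎

## 4 Perfect-Recall Scaling Laws

### 4.1 Worst-Case Scaling Laws

Below, $c$ and $C$ are positive absolute constants.

**Theorem 4.1 (Quadratic law).** *Every perfect one-layer linear recurrence satisfies*
$$R\ \ge\ c\,\min\left\{\frac{V}{(b+\log V)^3},\ \frac{n^2}{\omega^2b^2}\right\}.$$

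**Proof sketch.** (See App. B.2 for the full proof.) The logits are nonlinear in the context, but affine in the transition of each separate fact. The transition of a typical fact $(q,v)$ is a combination of other transitions with total absolute weight $O(\sqrt R)$.

At each step we can therefore insert $(q,v)$ with probability about $1/\sqrt R$, and adjust the other probabilities so that the mean transition stays fixed. After $O(b\sqrt R)$ steps, the fact is present except with probability far below $e^{-b}$. Yet the expected logits are the same for two choices of $v$. A further correction keeps all keys distinct while using only $\tilde O(R)$ spare keys when $b=O(\log V)$. ∎

**Corollary 4.2 (Perfect recall in Mamba).** *Fix a convolution width of at least $2$, and allow weights of magnitude $V^{O(1)}$. The least state size $S^*$ of a perfect single-layer Mamba satisfies*
$$\Omega\!\left(\min\Big\{\frac{V}{\ell^3},\frac{n^2}{\ell^2}\Big\}\right)\ \le\ S^*\ \le\ O\!\left(\min\{V\ell,\ n^2\ell^2\}\right).$$

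**Proof.** The upper bound is Thm. 3.1. For the lower bound we may assume $S\le V$. All entries of $\hat x,\hat z,B,C,\Delta$ are then $V^{O(1)}$, and the decay factors lie in $(0,1]$. Hence the state and logits are $V^{O(1)}$. Apply Thm. 4.1 with $b=O(\log V)$ and $R\le2S$. ∎

Thus gating, discretization and nonlinearities together save at most logarithmic factors. When $V\le n^2$, a perfect layer is essentially as large as a table with one entry per key. When $V=n^2$, Mamba needs $\tilde\Omega(n^2)$ entries and DeltaNet needs only $\tilde O(n^{3/2})$. By Thm. 4.1, that advantage requires keys much longer than values.

**Remark 4.3 (The logit range is necessary).** A diagonal recurrence with gates in $(0,1]$ is perfect with $S=(2n+1)\ell$ and $b=O(n\log V)$. It computes the polynomial sketch of Daniely et al. [22] in its gates (App. A.4). The dependence on $b$ in Thm. 4.1 therefore cannot be dropped.

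### 4.2 Probabilistic Scaling Laws

The Gaussian approximation in [1] predicts a failure probability exponentially small in $S/n$. The next theorem shows that gates cannot improve this rate beyond factors of $b$.

**Theorem 4.4 (Converse for the failure probability).** *If a one-layer linear recurrence has $R\le c\min\{V/n,\ n^2/(\omega b)^2\}$, then*
$$\delta\ \ge\ \exp\!\Big(-C\omega\big(b+b^2R/n\big)\Big).$$

(See proof in App. B.3.) Combine this with Thm. 3.1. For Mamba with polynomially bounded weights, the best failure probability is $\exp(-\tilde\Theta(S/n))$ throughout the range $n\ell^2\ll S\ll\min\{V/n,\,n^2/\ell^2\}$.

### 4.3 Multi-Layer Scaling Laws

A deep model of width $n\ell$ can simply imitate a key–value cache. We show that width $\tilde O(\sqrt n)$ is enough. This is the scale at which the circuit of [1] handles typical contexts.

In this subsection, a *layer* is the simplified multi-head mixer of [1] in its MHA pattern: each head computes $h_t=h_{t-1}+\hat x_tB_t^\top$ and outputs $h_tC_t$. The mixer is followed by a constant-depth ReLU network that sees the current and previous positions. Both parts have residual connections.

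**Theorem 4.5 (Three-layer recall).** *Three layers achieve perfect recall with $N=\lceil\sqrt n\rceil$, width $O(\sqrt n\,\ell^2)$ and total state $O(n\ell^2)$. All activations are integers of magnitude $V^{O(1)}$.*

(See proof in App. C.1.) This meets the counting bound [1, Lem. 4.5] up to logarithms. The gain does not come from the ReLU networks alone, as the next lemma shows.

**Lemma 4.6 (One ungated layer with any decoder).** *Let $h_t=h_{t-1}+u(x_{t-1},x_t)$. Let the answer be an arbitrary function of the last two tokens and of $Qh_{2n+1}$, where the $D\times S$ matrix $Q$ depends on those two tokens. Suppose that $u$ and $Q$ have integer entries of magnitude $V^{O(1)}$. If the answer is always correct, then*
$$S=\Omega\!\left(\min\Big\{\frac V\ell,\ \frac{n^2}{D\ell^2}\Big\}\right).$$

(See proof in App. C.2.) For $V\ge n^2$ and $D=\tilde O(\sqrt n)$, this gives $S=\tilde\Omega(n^{3/2})$.

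## 5 Conclusions

Perfect recall in one Mamba layer costs $\min\{V,n^2\}$ state entries up to logarithms. The worst-case guarantee of the hashing circuit is therefore essentially optimal for large vocabularies, even against the full nonlinear block. The cost falls polynomially with a delta rule on long keys, and becomes nearly linear with three layers.

**Limitations.** The results concern what weights can represent, and say nothing about what training finds. Constants and logarithmic factors are large. The lower bounds for gated models assume an affine readout, so they exclude per-head output normalization and a following MLP. We have not shown that the exponents $3/2$ and $4/3$ are optimal. For unrestricted transitions and $V\ge n^2$, Thm. 4.1 gives only $S=\tilde\Omega(n)$.

## A Recall Circuits: Proofs

### A.1 Conventions

Give the tokens distinct codes $\chi(x)\in\{\pm1\}^\ell$. Let $v^*$ be the correct value. If a circuit outputs $\hat y\in\mathbb R^\ell$ with
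$$\chi_j(v^*)\,\hat y_j\ge\tfrac12\quad\text{for all }j, \tag{2}$$
then the logits $\langle\chi(v),\hat y\rangle$ recall $v^*$.

For $0<\mu<1$, there are $V$ unit vectors with entries $\pm d^{-1/2}$, where $d=O(\ell/\mu^2)$, whose pairwise inner products have absolute value at most $\mu$. This follows from Hoeffding's inequality and a union bound. We say these vectors have *coherence* $\mu$.

### A.2 Proof of Theorem 3.1

Choose nonzero vectors $\phi_k\in\{0,\pm1\}^d$ of equal norm, and put
$$\hat y_j=\|\phi_q\|^{-2}\sum_{t=1}^n\langle\phi_q,\phi_{k_t}\rangle\,\chi_j(v_t).$$

**Accuracy.** For uniformly random sign vectors, $d(\hat y_j-\chi_j(v^*))$ is a sum of $(n-1)d$ independent signs. By Hoeffding's inequality, (2) fails with probability at most $2\ell e^{-d/(8n)}$. Averaging gives one fixed choice of vectors with this failure probability.

Condition (2) holds on every input if the vectors are one-hot, which takes $d=V/2$. It also holds if they have coherence $1/(2n)$ after normalization, which takes $d=O(n^2\ell)$.

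**Weights.** Embed a key as $(\phi_k,0,1,0)$ and a value as $(0,\chi(v),0,1)$. Take $N=1$, $A=0$ and constant $\Delta$. Two channels read the last two coordinates. Using them, make $\Delta B_t$ the indicator of a value token and $C_t$ the indicator of a key token.

The function $G(x)=\mathrm{SiLU}(x)+\mathrm{SiLU}(-x)$ is even and vanishes only at $0$. Hence
$$G(\phi+\chi)-G(\phi-\chi)=G(2)\,\phi\chi\qquad(\phi\in\{0,\pm1\},\ \chi\in\{\pm1\}).$$
For each pair $(i,j)$, use four channels with input projections $\pm\phi_i\pm\chi_j$ and convolution kernel $(1,1)$. A fixed combination of their states equals $\sum_t(\phi_{k_t})_i\chi_j(v_t)$.

Duplicate these channels and give the two copies output gates $\mathrm{SiLU}(\pm(\phi_q)_i)$. Since $\mathrm{SiLU}(x)-\mathrm{SiLU}(-x)=x$, the output projection can write $\hat y$ to the code coordinates. This uses $8d\ell+2$ channels. ∎

### A.3 Proof of Theorem 3.2

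**Lemma A.1 (Total overflow).** *For $1\le w\le n$, there are maps $s_1,\dots,s_w$ from keys to $[n]$ such that every set $T$ of at most $n$ keys satisfies*
$$X(T):=\sum_{i=1}^w\sum_{s=1}^n\big(|T\cap s_i^{-1}(s)|-\ell\big)_+\le4n\ell.$$

**Proof.** By monotonicity, it suffices to consider $|T|=n$. Choose the maps uniformly and independently.

A bucket with $j$ keys has at least $2^{(j-\ell)_+}$ subsets that are empty or have more than $\ell$ elements. For one table, the expected number of ways to select such a subset in every bucket is at most
$$\Big(1+\sum_{j>\ell}\binom nj n^{-j}\Big)^n\le\exp(n2^{1-\ell}).$$
Since $w\le2^\ell$, we get $\mathbb E\,2^{X(T)}\le e^{2n}$. There are at most $2^{n\ell}$ sets $T$. By Markov's inequality, the probability that any of them violates the claim is at most $2^{-3n\ell}e^{2n}<1$. ∎

**Lemma A.2 (What one delta head stores).** *Fix a map $s$ from keys to $[n]$, unit vectors $z_k$, a number $0<\gamma\le1/2$, and $\eta>0$ with $2n\eta^2\le1$. In a sequence of at most $n$ distinct keys, let $j(k)$ count the earlier keys in the bucket of $k$. There is a head of the form (1), with $P=1$ and zero initial state, whose final state $(p,\eta Z)$ satisfies*
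$$\Big\|\frac Z\gamma-\sum_k(1-\gamma)^{j(k)}z_k\Big\|\le2n^2\eta^2.$$

**Proof.** On key $k$, use
$$\kappa=\frac{(e_{s(k)},\eta z_k)}{\sqrt{1+\eta^2}},\qquad u=\frac1{\sqrt{1+\eta^2}},\qquad\beta=\gamma(1+\eta^2).$$
Update (1) adds $\gamma\xi$ to $p_{s(k)}$ and $\gamma\xi z_k$ to $Z$, where
$$\xi=1-p_{s(k)}-\eta^2\langle z_k,Z\rangle.$$

Suppose all earlier steps had $|\xi|\le2$. Then $\|Z\|\le n$ so far, and the last term has always had size at most $n\eta^2$. Each visit to a bucket $s$ has multiplied $1-p_s$ by $1-\gamma$ and added at most $\gamma n\eta^2$ in absolute value. So $1-p_{s(k)}$ is within $n\eta^2$ of $(1-\gamma)^{j(k)}$, and
$$|\xi-(1-\gamma)^{j(k)}|\le2n\eta^2\le1.$$
This continues the induction. Summing over the keys gives the claim. ∎

**Step 1: A soft cutoff.** Put $\theta=1-1/(2\ell)$ and
$$g(j)=1-(1-\theta^j)^\ell=\sum_{r=1}^\ell\alpha_r\theta^{rj},\qquad\sum_r|\alpha_r|<2^\ell<2V.$$
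Then $0\le g\le1$ and $\sum_{j\ge0}g(j)\le\ell\sum_j\theta^j=2\ell^2$. For $j<\ell$ we have $1-\theta^j\le1/2$, so $1-g(j)\le2^{-\ell}\le1/w$.

Take the maps of Lemma A.1, and let $T$ be a sequence of at most $n$ distinct keys. Let $j_i(k)$ count the earlier keys in the bucket $s_i(k)$ of table $i$, and put $g_{ik}=g(j_i(k))$. Exactly $X(T)$ pairs $(i,k)$ have $j_i(k)\ge\ell$. Therefore
$$\sum_{i,k}(1-g_{ik})\le X(T)+n\le5n\ell. \tag{3}$$

**Step 2: A membership score.** Choose unit vectors $\phi_k$ of coherence $1/(32\ell^2)$ and $\psi_k$ of coherence $w/(80n\ell)$. Their dimensions are $d_\phi=O(\ell^5)$ and $d_\psi=O(n^2\ell^3/w^2)$. Put $f_{ik}=e_{s_i(k)}\otimes\phi_k$ and
$$Y_T(q)=\frac1w\sum_{i=1}^w\sum_{k\in T}\Big[g_{ik}\langle f_{iq},f_{ik}\rangle+(1-g_{ik})\langle\psi_q,\psi_k\rangle\Big].$$

If $q\in T$, the terms with $k=q$ contribute exactly $1$. For the other keys, the first summand involves only the buckets of $q$. Each such bucket has total weight at most $2\ell^2$, so these terms contribute at most $1/16$ in absolute value. By (3), the second summand also contributes at most $1/16$. Thus
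$$|Y_T(q)-\mathbf 1\{q\in T\}|\le1/8\quad\text{for all }T,q.$$

**Step 3: Delta heads.** Define unit vectors $z^\pm_{ik}=(f_{ik},\pm\psi_k)/\sqrt2$. Then
$$Y_T(q)=\Big\langle\psi_q,\sum_k\psi_k\Big\rangle+\frac2w\sum_{i,r}\alpha_r\Big\langle z^+_{iq},\sum_k\theta^{rj_i(k)}z^-_{ik}\Big\rangle.$$

Take $\eta=V^{-2}$. For each $(i,r)$, apply Lemma A.2 with $\gamma=1-\theta^r\in[1/(2\ell),1/2]$ and vectors $z^-_{ik}$. Read this head with the query vector $(0,z^+_{iq})$.

One more head, with $\gamma=\eta^2$ and vectors $\psi_k$, gives $\sum_k\psi_k$ within $3n^2\eta^2$. A linear combination of the head outputs therefore approximates $Y_T(q)$ within $(3+8V)n^2\eta^2\le1/8$.

**Step 4: From membership to recall.** For each $j\le\ell$ and sign $\sigma$, let $T_{j,\sigma}$ list the keys whose value has $\chi_j(v)=\sigma$. Make a copy of the heads for each pair $(j,\sigma)$.

In that copy, $\kappa_t$ is determined by the previous token, and $\beta_t=0$ unless the current token is a value with $\chi_j=\sigma$. The difference of the scores for $T_{j,+}$ and $T_{j,-}$ is within $1/2$ of $\chi_j(v^*)$. This proves (2).

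Each update has a nonexpansive linear part and an offset of norm at most $1$. The readout coefficients are $V^{O(1)}$. So $b=O(\log V)$ on all token sequences. The state size is
$$2\ell(w\ell+1)(n+nd_\phi+d_\psi),$$
which is $O(n^{3/2}\ell^7)$ for $w=\lceil\sqrt n\rceil$.

**Step 5: Unrestricted transitions.** For each bucket and each $r$, keep $\theta^{rj}$ in a register, where $j$ is the current load. Given the arriving key, $g_{ik}$ is a linear function of these registers.

An affine update can therefore maintain the $w$ vectors $\sum_kg_{ik}f_{ik}$ and the single vector $\sum_{i,k}(1-g_{ik})\psi_k$. The score $Y_T(q)$ is linear in them, and all entries stay polynomially bounded. With the copies of Step 4, the state size is $2\ell(wn\ell+wnd_\phi+d_\psi)$. This is $O(n^{4/3}\ell^6)$ for $w=\lceil n^{1/3}\rceil$. ∎

### A.4 Proof of Remark 4.3

Number the keys $1,\dots,V/2$, and let
$$P_j(x)=\prod_{t:\,\chi_j(v_t)=1}(x-k_t)^2.$$
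Keep one coordinate, initially $1$, for each $j$ and each $x\in\{-1,\dots,-2n-1\}$. On a fact $(k,v)$, multiply it by $(x-k)^2/(2V)^2$ if $\chi_j(v)=1$, and by $1/(2V)^2$ otherwise.

The final coordinates are $(2V)^{-2n}P_j(x)$. Since $\deg P_j\le2n$, Lagrange interpolation makes $P_j(q)$ a linear function of them, with coefficients $V^{O(n)}$. The output $\hat y_j=\frac12-P_j(q)$ satisfies (2). ∎

## B Scaling Laws: Proofs

### B.1 Short Representations and Matched Means

**Lemma B.1 (Short representations; cf. [18]).** *Let $(X_a)_{a\in\mathcal A}$ be a finite family in $\mathbb R^r$.*

*(i) The leverage scores $\tau_a=X_a^\top(\sum_jX_jX_j^\top)^+X_a$ are nonnegative and sum to at most $r$. If $\tau_a<1$, then $X_a=\sum_{j\ne a}z(j)X_j$ with $\|z\|_2^2=\tau_a/(1-\tau_a)$.*

*(ii) If $2r\le p<|\mathcal A|$, there is a subset $\mathcal P$ of size $p$ such that every $X_a$ with $a\notin\mathcal P$ equals $\sum_{j\in\mathcal P}z(j)X_j$ for some $z$ with $\|z\|_2^2\le2r/p$.*

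**Proof.** (i) Let $X$ have columns $X_a$. The matrix $\Pi=X^\top(XX^\top)^+X$ is an orthogonal projection of rank at most $r$. Its diagonal is $\tau$, and $X\Pi=X$. Take $z(j)=\Pi_{ja}/(1-\tau_a)$ and use $\sum_{j\ne a}\Pi_{ja}^2=\tau_a-\tau_a^2$.

(ii) Work in the span of the family. Choose $\mathcal P$ to maximize $\det\sum_{j\in\mathcal P}X_jX_j^\top$; the maximum is positive. In the family $\mathcal P\cup\{a\}$, deleting $j$ multiplies the determinant by $1-\tau_j$. By maximality, $a$ has the smallest score in that family. So $\tau_a\le r/(p+1)\le1/2$, and (i) applies. ∎

**Slots.** Put $r=R+1$. If $m\omega\le n$, call the fact positions $1,\omega+1,\dots,(m-1)\omega+1$ *slots*, and fix all other facts.

Compose the transitions over slot $t$ and the next $\omega-1$ facts. Because the window has length $\omega$, the resulting map $G_{t,a}$ depends on the fact $a$ in slot $t$, but not on the other slots or the query. It lies in the $R$-dimensional space of transitions. Write
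$$X_{t,a}=(1,G_{t,a})\in\mathbb R^r.$$

Fix a query $q$ and values $v^+,v^-$. Let $F$ be the logit of $v^+$ minus the logit of $v^-$. The remaining transitions and the readout do not depend on the slots. Hence $F$ is affine in each $G_{t,a}$ separately, and extends to a multilinear form in the vectors $X_{t,a}$. For any actual facts, even with repeated keys, $|F|\le2e^b$.

**Lemma B.2 (Matched means).** *Fill the slots from left to right with random facts $a_1,\dots,a_m$. If each $\mathbb E[X_{t,a_t}\mid a_1,\dots,a_{t-1}]$ equals a deterministic vector $\bar X_t$, then $\mathbb EF=F(\bar X_1,\dots,\bar X_m)$.*

**Proof.** Condition on all slots but the last. By linearity, the last argument can be replaced by $\bar X_m$. Repeat from right to left. ∎

### B.2 Proof of Theorem 4.1

Set
$$\varepsilon=\frac1{4\sqrt r},\quad m=\Big\lceil\frac{b+3}\varepsilon\Big\rceil,\quad\lambda=\lceil b+2\ln V+5\rceil,\quad p=288\lambda^2r,\quad K=\lfloor V/8\rfloor.$$
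We show that a perfect model cannot satisfy both
$$2m\omega\le n\qquad\text{and}\qquad2\lambda p\le K. \tag{4}$$
This proves the theorem, since a perfect model has $R\ge1$ and so $R\ge r/2$. Assume (4).

**Step 1: Pools.** Fix a *default* context with distinct keys and distinct values, and mark $2m$ slots in it. Choose $K$ further keys. Give each two values of its own that are absent from the default context. This is possible because $n\le V/4$, and it yields $2K$ *spare facts*.

For each slot $t$, apply Lemma B.1(ii) repeatedly to the vectors $X_{t,a}$ of the spare facts not yet selected for that slot. This gives disjoint pools of size $p$, selected in the order $\mathcal P_{t,\lambda},\dots,\mathcal P_{t,1}$. Different slots may share facts.

The pools of one slot involve at most $K/2$ keys. Some spare key $q$ is therefore absent from the pools of at least $m$ slots. Keep $m$ such slots, renumber them, and leave the default facts everywhere else. Let $a^\pm=(q,v^\pm)$ be the two spare facts with key $q$.

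By the order of selection, in each slot $t$ we have
$$X_{t,a^\pm}=\sum_{j\in\mathcal P_{t,1}}z^\pm(j)X_{t,j},\qquad X_{t,a}=\sum_{j\in\mathcal P_{t,i+1}}z_a(j)X_{t,j}\quad(a\in\mathcal P_{t,i},\ i<\lambda). \tag{5}$$
The coefficient vectors depend on $t$, and each has Euclidean norm at most $1/(12\lambda)$.

**Step 2: A reference distribution.** Define $\mu_t$ on the pools of slot $t$ by
$$\mu_t(j)=\varepsilon\big(|z^+(j)|+|z^-(j)|\big)\qquad(j\in\mathcal P_{t,1}),$$
$$\mu_t(j)=3\lambda\Big(\sum_{a\in\mathcal P_{t,i}}\mu_t(a)^2z_a(j)^2\Big)^{1/2}\qquad(j\in\mathcal P_{t,i+1}).$$
By induction on $i$,
$$\big\|\mu_t|_{\mathcal P_{t,i}}\big\|_2\le\frac{\varepsilon}{6\lambda}\,4^{1-i}. \tag{6}$$
Multiplying by $\sqrt p$ shows that pool $i$ has mass at most $4^{1-i}/\sqrt2$. The total mass is below $1$. Put the remainder on the default fact of slot $t$, and define
$$\bar X_t=\sum_a\mu_t(a)X_{t,a}.$$

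**Step 3: Planting a fact.** Fix a sign $\sigma$ and fill the slots in order. Call a fact *used* if its key was drawn in an earlier slot. Call slot $t$ *blocked* if, for some $i<\lambda$ and $j\in\mathcal P_{t,i+1}$,
$$\sum_{a\in\mathcal P_{t,i}\text{ used}}2\mu_t(a)|z_a(j)|>\mu_t(j). \tag{7}$$
In a blocked slot, draw from $\mu_t$. Otherwise start from $\nu=\mu_t$, make the following changes, and draw from $\nu$.

1. If $a^\sigma$ has not been drawn yet, give it mass $\varepsilon$ and subtract $\varepsilon z^\sigma$ on $\mathcal P_{t,1}$.
2. For $i=1,\dots,\lambda-1$ in order, and for each used $a\in\mathcal P_{t,i}$, add $\nu(a)z_a$ on $\mathcal P_{t,i+1}$ and then set $\nu(a)=0$.

By (5), each change preserves $\sum_a\nu(a)X_{t,a}$. The first coordinate of this sum is the total mass, which therefore stays $1$.

After the first change, $0\le\nu\le2\mu_t$ on pool $1$. If this holds on pool $i$, then it holds on pool $i+1$ after the changes, because (7) fails. So $\nu$ is a probability distribution.

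Whether or not slot $t$ is blocked, the conditional mean of $X_{t,a_t}$ is $\bar X_t$. Also, each pool fact $a$ has conditional probability at most $2\mu_t(a)$. By Lemma B.2,
$$\mathbb E_{+}F=\mathbb E_{-}F. \tag{8}$$

**Step 4: Blocking is rare.** Fix $t$ and $j\in\mathcal P_{t,i+1}$, and put $\rho=\mu_t(j)/\lambda$. If $\rho=0$, both sides of (7) vanish, so assume $\rho>0$. For a key $k$, define
$$W(k)=\sum_{a\in\mathcal P_{t,i}\text{ with key }k}2\mu_t(a)|z_a(j)|.$$
Each key has at most two spare facts. Hence
$$\sum_kW(k)^2\le8\sum_{a\in\mathcal P_{t,i}}\mu_t(a)^2z_a(j)^2\le\rho^2.$$

The left side of (7) is at most $\sum_{s<t}W(\mathrm{key}(a_s))$. Each term lies in $[0,\rho]$ and vanishes unless $a_s$ is a pool fact. By Cauchy–Schwarz and (6), its conditional mean is at most
$$2\cdot\frac{2\varepsilon}{9\lambda}\cdot\sqrt2\,\rho\le\frac{\varepsilon\rho}\lambda.$$
Now $m\varepsilon\le b+4\le\lambda$, and $e^x\le1+2x$ on $[0,1]$. It follows that
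$$\mathbb E\exp\Big(\rho^{-1}\sum_{s<t}W(\mathrm{key}(a_s))\Big)\le(1+2\varepsilon/\lambda)^m\le e^2.$$
By Markov's inequality, (7) has probability at most $e^{2-\lambda}$. There are at most $V^2$ pairs $(t,j)$. So some slot is blocked with probability at most $e^{-b-3}$.

**Step 5: The contradiction.** Two other events are equally rare.

- A fact from a last pool $\mathcal P_{t,\lambda}$ is drawn with probability at most $2m4^{1-\lambda}\le Ve^{-\lambda}\le e^{-b-3}$.
- The probability that no slot is blocked and $a^\sigma$ is never drawn is at most $(1-\varepsilon)^m\le e^{-b-3}$.

Outside these three events, the context has distinct keys and distinct values, and it contains $(q,v^\sigma)$. Perfect recall then gives $\sigma F\ge1$. With $\pi=3e^{-b-3}$, we obtain
$$\sigma\,\mathbb E_\sigma F\ge1-\pi-2e^b\pi>0$$
for both signs. This contradicts (8). ∎

### B.3 Proof of Theorem 4.4

If $R=0$, the logits depend only on the last $\omega$ tokens. We count such a model as having $R=1$. Set
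$$m=\lfloor n/\omega\rfloor,\qquad p=16r,\qquad\varepsilon=2(b+3)/m.$$
For small enough $c$, the hypothesis gives $m\ge1$, $2\varepsilon\sqrt p\le1$ and $n+mp+2\le V/2$.

**Random pools.** Choose the non-slot facts, one pool of $p$ facts per slot, a key $q$ and two values $v^\pm$. Choose them uniformly, with all keys distinct and all values distinct. Put $a^\pm=(q,v^\pm)$.

Given the non-slot facts, $a^\sigma$ is exchangeable with the $p$ facts of pool $t$. Its leverage score among the corresponding $p+1$ vectors has mean at most $1/16$. It therefore exceeds $1/2$ with probability at most $1/8$.

Call a slot *good* if the score is at most $1/2$ for both signs. By Markov's inequality, with probability at least $1/2$ at least half of the slots are good. Fix such a choice. In each good slot, Lemma B.1(i) represents $X_{t,a^\pm}$ over the pool with $\|z^\pm\|_2\le1$.

**Planting.** Let $u$ be the uniform distribution on the pool. In a slot that is not good, draw from $u$. In a good slot, put
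$$\mu=(1-\zeta)u+\varepsilon(|z^+|+|z^-|),\qquad\zeta=\varepsilon(\|z^+\|_1+\|z^-\|_1)\le2\varepsilon\sqrt p\le1.$$
If $a^\sigma$ has already been drawn, draw from $\mu$. Otherwise give $a^\sigma$ mass $\varepsilon$, and use $\mu-\varepsilon z^\sigma$ on the pool.

Call the resulting law $\mathbb P_\sigma$. It always produces distinct keys and values. It omits $a^\sigma$ with probability at most $(1-\varepsilon)^{m/2}\le e^{-b-3}$.

By Lemma B.2, $\mathbb E_+F=\mathbb E_-F$. Choose $\sigma$ with $\sigma\mathbb E_\sigma F\le0$. Since $|F|\le2e^b$, we have $\mathbb P_\sigma(\sigma F<1)\ge1/(1+2e^b)$. Let $\mathcal E$ be the event that $a^\sigma$ is present and is not recalled. Then
$$\mathbb P_\sigma(\mathcal E)\ge\frac1{1+2e^b}-e^{-b-3}\ge\frac{e^{-b}}4.$$

**Change of measure.** Let $\mathbb Q_\sigma$ put $a^\sigma$ in a uniformly random slot and fill the other slots uniformly from their pools.

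On outcomes with $a^\sigma$ in a given good slot $s$, the density of $\mathbb P_\sigma$ with respect to $\mathbb Q_\sigma$ is
$$m\varepsilon\prod_{t\ne s}p\,\nu_t(a_t).$$
Here $\nu_t$ is one of $u$, $\mu$ and $\mu-\varepsilon z^\sigma$, determined by $s$ and $t$. If $s$ is not good, the density is zero.

Each $\nu_t$ has mass at most $1$, and $\|\nu_t-u\|_2\le\zeta/\sqrt p+3\varepsilon\le5\varepsilon$. Hence $p\|\nu_t\|_2^2\le1+25p\varepsilon^2$. The second moment of the density is thus at most $(m\varepsilon)^2e^{25mp\varepsilon^2}$. By Cauchy–Schwarz,
$$\mathbb Q_\sigma(\mathcal E)\ \ge\ \delta_0:=\frac{e^{-2b}}{64(b+3)^2}\exp\Big(-\frac{1600\,r(b+3)^2}m\Big).$$

**Averaging.** Averaged over all the random choices, each of $\mathbb Q_+$ and $\mathbb Q_-$ is the task distribution conditioned on the queried fact lying in a slot. That event has probability $m/n\ge1/(2\omega)$.

The sum of their two failure probabilities therefore has mean at most $4\omega\delta$. We showed that this sum is at least $\delta_0$ with probability at least $1/2$. So $\delta\ge\delta_0/(8\omega)$, which gives the theorem. ∎

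## C Multi-Layer Recall: Proofs

### C.1 Proof of Theorem 4.5

**Hash functions.** Let $N=\lceil\sqrt n\rceil$. We need maps $s_1,\dots,s_\ell$ from keys to $[N]$ with the following property. For all sets $O_1,\dots,O_\ell\subseteq[N]$ of size at most $N/4$, fewer than $N$ keys satisfy $s_i(k)\in O_i$ for every $i$. Random maps violate this with probability at most
$$2^{\ell N}(V/2)^N4^{-\ell N}<1,$$
so suitable maps exist.

In any context, each table has at most $n/(4N)\le N/4$ buckets with more than $4N$ keys. Hence fewer than $N$ facts lie in such a bucket in every table.

The embedding of a token contains its code and a constant coordinate. For a key $k$, it also contains the one-hot vectors $e_{s_i(k)}$. Those coordinates are zero for a value.

**Layer 1.** Head $i$ uses $\hat x_t=1$, and takes both $B_t$ and $C_t$ to be the $i$-th one-hot vector of the previous token. At the value token of a fact, it outputs the arrival rank $r_i\ge1$ of that fact in its bucket. At key tokens it outputs $0$.

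**Layer 2.** The *record* of a fact is $(\chi(k),\chi(v))$. If $1\le r_i\le4N$, head $i$ writes $e_{r_i}\otimes(\chi(k),\chi(v))$ to bucket $s_i(k)$. Different facts in one bucket have different ranks, so records never overlap.

A fact *spills* if $r_i>4N$ for all $i$. One additional head counts the spills. By the choice of hash functions, there are fewer than $N$.

**Layer 3.** One head with constant $B_t$ and $C_t$ adds $e_j\otimes(\chi(k),\chi(v))$ for the $j$-th spilled fact.

The inputs to layers 2 and 3 need only comparisons of integers with constants, conjunctions, and products of an indicator with a sign. Constant-depth ReLU networks with integer weights and $O(N\ell^2)$ units compute these exactly.

**Readout.** At the query, layer 2 reads the buckets $s_i(q)$ and layer 3 reads the spill list. This gives at most $4N\ell+N$ vectors $(\kappa,\upsilon)$. Each is zero or the record of a fact, and the queried fact occurs at least once.

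For each of these vectors and each $j$, compute
$$\mathrm{ReLU}\big(\langle\chi(q),\kappa\rangle-\ell+\upsilon_j\big)-\mathrm{ReLU}\big(\langle\chi(q),\kappa\rangle-\ell-\upsilon_j\big).$$
This equals $\upsilon_j$ if $\kappa=\chi(q)$, and $0$ otherwise. The sum over all vectors is a positive integer multiple of $\chi_j(v^*)$, which proves (2).

The width is $O(N\ell^2)$ and the total state is $O(N^2\ell^2)$. ∎

### C.2 Proof of Lemma 4.6

Fix two values $v^0,v^1$. For $m\le V/8$, take distinct keys $k_i,k_i'$ for $i\le m$. For a bit $x_i$, let block $i$ consist of the facts $(k_i,v^{x_i}),(k_i',v^0)$.

When the block follows the token $v^0$, its contribution to the state is a fixed vector plus $x_id_i$. The integer vector $d_i$ does not depend on the position of the block.

Let $x$ be uniform on $\{0,1\}^m$, and put $g(x)=\sum_ix_id_i$. The entropy of $g(x)$ is at most $C_0S\ell$ bits, for a constant $C_0$. Choose $m=\lceil8C_0S\ell\rceil$. If this exceeds $V/8$, then $S=\Omega(V/\ell)$ and we are done.

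Otherwise, since the bits are independent, some $i$ has $I(x_i;g(x))\le1/8$. Let $Q$ be the read matrix for the final tokens $(v^0,k_i)$, and put $y=Qg(x)$. It takes at most $M=V^{O(D)}$ values.

By Fano's inequality, every predictor of $x_i$ from $y$ errs with probability at least $1/4$. Equivalently,
$$\sum_{y_0}\min\{\Pr(y=y_0,x_i=0),\ \Pr(y=y_0,x_i=1)\}\ge1/4.$$
For some $y_0$, both events therefore have probability at least $1/(4M)$.

McDiarmid's inequality [23] says that a $1$-Lipschitz function on $\{0,1\}^m$ deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/m}$. Apply it to the Hamming distance from the first event. We obtain points $x,x'$, one in each event, that differ on a set $J\ni i$ with
$$|J|\le\sqrt{2m\ln(4M)}=O(\ell\sqrt{SD}).$$

Suppose $2|J|+1\le n$. Build two contexts from the blocks in $J$, with bits taken from $x$ and from $x'$. Precede both by the same $n-2|J|$ facts, using fresh keys and the value $v^0$. Query both with $k_i$.

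The final states differ by $g(x)-g(x')$, which $Q$ maps to zero. The last two tokens also agree, so the model gives the same answer on both contexts. The correct answers differ, a contradiction.

Hence $n\le2|J|=O(\ell\sqrt{SD})$, as claimed. ∎
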